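# Critical noise levels of high-rate Gallager codes on Gaussian and Laplace channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Gaussian and Laplace channels, density evolution for Gallager codes reduces to one explicit scalar recursion when the row weight $K$ grows at fixed column weights and the channel entropy is of order $1/K$. We obtain the exact asymptotics of the practical critical noise level and, for regular codes with even $K$ and column weight at least three, of the theoretical one. At rates close enough to one, regular codes are most efficient under belief propagation when the column weight is four. For constant row weight and arbitrary column weights of at least two, the best efficiency tends at low noise to the value of an explicit linear program, which is below $0.99$.

---

Gallager codes [1] are widely used in data storage and optical links, where rates are close to one and the receiver sees real numbers. Their performance is summarized by three noise levels. Belief propagation fails above the dynamical transition $d_d$, optimal decoding fails above the thermodynamic transition $d_c$, and every code of the same rate fails above Shannon's limit $d_S$.

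Skantzos, van Mourik and Saad [2] computed these levels for Gaussian and Laplace channels from the magnetization enumerator [3]. Their saddle point equations at the Nishimori temperature are those of density evolution [4], and much of the replica picture has since been proved [5–7]. The unknown in these equations is a whole distribution, so thresholds are found numerically, approximated by a Gaussian ansatz [8], or bounded through single moments [9]. Zhang and Pfister [10] found the exact high-rate thresholds for the erasure channel, where the equations are scalar from the start and the best column weight is three. On the Gaussian channel, high-rate codes of small column weight have been compared by simulation [11]. Recently Kudekar and Urbanke [12] proved that ensembles of constant row weight stay away from capacity on every non-erasure channel. Their theorem leaves the gap as a channel-dependent constant.

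It is observed in [2] that the equations can be solved when the row and column weights diverge together, a limit in which practical decoding fails. In this report we ask what happens when only the rows grow. The equations are again solvable, with the same solution for both channels, and practical decoding keeps a positive fraction of Shannon's efficiency. The solution also shows that the tendency reported in [2], for higher connectivity to lower $d_d$ at fixed rate, is reversed between column weights three and four.

A regular $(K,C)$ code of length $M$ has a parity check matrix with $K$ ones per row and $C$ per column, drawn from the usual configuration ensemble. Its design rate is $R=1-C/K$. Unequal columns are described by a polynomial $\ell(y)=\sum_{j\ge2}\ell_jy^{j-1}$, where $\ell_j$ is the fraction of ones lying in columns of weight $j$. Then $1-R=1/(K\int_0^1\ell)$, and regular codes have $\ell(y)=y^{C-1}$. The limit $M\to\infty$ is always taken first.

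A symmetric channel is specified by the law $p$ of its field $h$, which is half the log-likelihood ratio when $+1$ is sent. A law $\nu$ on $(-\infty,\infty]$ is called symmetric if
$$\tilde\nu(dh)=e^{-h}\nu(dh)$$
is an even measure on $\mathbb R$. All field laws below are symmetric, and the map $\nu\mapsto\tilde\nu$ respects convolution. Put
$$a_k=4^{-k}\binom{2k}{k},\qquad c_k=\frac{a_k}{2k-1},\qquad g_k=2ka_k,\qquad \gamma_k=\frac{c_k}{g_k}=\frac1{2k(2k-1)} .$$
Sums over $k$ start at $1$. One has $\sum_k c_k=1$, $\sum_{k>N}c_k=a_N$, $\sum_k\gamma_k=\ln2$, $c_k\asymp k^{-3/2}$ and $g_k\asymp k^{1/2}$.

In terms of $E_k(\nu)=\langle1-\tanh^{2k}h\rangle_\nu$, the Bhattacharyya parameter and the entropy are
$$B(\nu)=\tilde\nu(\mathbb R)=\langle\operatorname{sech}h\rangle_\nu=\sum_kc_kE_k(\nu),\qquad S(\nu)=\langle\ln(1+e^{-2h})\rangle_\nu=\sum_k\gamma_kE_k(\nu). \tag{1}$$
We use the standard relations [4, 6]
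$$B(\nu*\nu')=B(\nu)B(\nu'),\qquad S(\nu*\nu')=\sum_k\gamma_kE_k(\nu)E_k(\nu'). \tag{2}$$
Evenness of $\tilde\nu$ also gives
$$\tilde\nu(|h|>L)=\langle\operatorname{sech}h\,;\,|h|>L\rangle_\nu\le\operatorname{sech}L. \tag{3}$$

Let $\mu$ and $\hat\mu$ be the laws of the fields sent by bits and by checks. These are the distributions $\pi,\hat\pi$ of [2], written in the variable $h$ instead of $\tanh h$. One iteration of the saddle point equations at the Nishimori temperature reads
$$\mu'=p*\sum_j\ell_j\,\hat\mu^{*(j-1)},\qquad 1-E_k(\hat\mu')=\big(1-E_k(\mu')\big)^{K-1}. \tag{4}$$
The iteration starts from $\hat\mu_0=\delta_0$. It *succeeds* if $B(\hat\mu_n)\to0$, that is, if it reaches the ferromagnetic solution $\delta_\infty$.

We consider families $p_d$, $d>0$, ordered by degradation, for which $S_d=S(p_d)$ is continuous, strictly increasing, and tends to $0$ with $d$. The level $d_d$ is the supremum of the $d$ at which (4) succeeds. The *efficiency* of an ensemble at noise $d$ is the ratio of the redundancy that Shannon's theorem requires to the redundancy used:
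$$\eta=\frac{S_d}{(1-R)\ln2}=\frac{KS_d}{\ln 2}\int_0^1\ell . \tag{5}$$

For the two channels of [2], with $d=\sigma^2$ and $d=\lambda$ respectively,
$$\text{Gaussian:}\qquad \tilde p_d=\epsilon_d\,e^{-\sigma^2h^2/2}\,dh,\qquad \epsilon_d=\frac{\sigma}{\sqrt{2\pi}}\,e^{-1/(2\sigma^2)}, \tag{6}$$
$$\text{Laplace:}\qquad \tilde p_d=\epsilon_d\big(\delta_{1/\lambda}+\delta_{-1/\lambda}+\mathbf 1_{|h|<1/\lambda}\,dh\big),\qquad \epsilon_d=\tfrac12e^{-1/\lambda}. \tag{7}$$
Call a family *flat* if there are $\epsilon_d>0$ and a constant $A$ such that, as $d\to0$,
$$\tilde p_d/\epsilon_d\to dh\ \text{ vaguely},\qquad \sup_u\,\tilde p_d([u,u+1])\le A\epsilon_d . \tag{8}$$
Both (6) and (7) are flat. **All theorems below assume a flat family.**

Convolution changes Lebesgue measure only by a constant factor. A flat channel therefore retains a single number from the incoming messages, and the dynamics is governed by
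$$b(t)=\sum_kc_k\big(1-e^{-g_kt}\big)=1-\tfrac12e^{-t}-\tfrac18e^{-3t/2}-\tfrac1{16}e^{-15t/8}-\cdots. \tag{9}$$
This function increases concavely from $0$ to $1$. As $t\to0$ we have $b(t)/t\to\infty$, because $\sum c_kg_k=\infty$, and $b(t)=O(t^{3/4})$, because $\sum c_kg_k^{3/4}<\infty$.

**Theorem 1.** *Fix $\ell$, and let $K\to\infty$ with $KS_d\to\tau\in(0,\infty)$. For a symmetric law $\hat\mu$ put $y=B(\hat\mu)$ and $t=\tau\ell(y)$. Then for each $k$, uniformly in $\hat\mu$,*
$$KE_k(\mu')=g_kt+o(1),\qquad B(\hat\mu')=b(t)+o(1). \tag{10}$$
*If $\ell_2=0$, there is $y_0>0$ such that, for all large $K$, $y\le y_0$ implies $B(\hat\mu')\le y/2$.*

*Proof.* Let $f_k(h)=(1-\tanh^{2k}h)\cosh h$. For any symmetric $\nu$,
$$E_k(p_d*\nu)=\int\tilde\nu(du)\int f_k(h+u)\,\tilde p_d(dh).$$
The substitution $\sinh h=\tan\vartheta$ gives
$$\int f_k\,dh=\sum_{j=0}^{k-1}\int_{-\pi/2}^{\pi/2}\sin^{2j}\vartheta\,d\vartheta=\pi\sum_{j=0}^{k-1}a_j=\pi g_k. \tag{11}$$
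Since $f_k\le\min(e^{|h|},2ke^{-|h|})$, the suprema of $f_k$ over consecutive unit intervals have sum $O(\sqrt k)$. By (8), the inner integral is therefore $O(\sqrt k\,\epsilon_d)$, uniformly in $u$ and $k$. After division by $\epsilon_d$ it tends to $\pi g_k$, uniformly for $|u|\le L$, because these translates of $f_k$ are equicontinuous and have uniformly exponential tails. By (3), the range $|u|>L$ contributes $O(\sqrt k\,\epsilon_d\operatorname{sech}L)$ whatever $\nu$ is. Hence
$$E_k(p_d*\nu)/(\pi\epsilon_d)=g_kB(\nu)+o(1)$$
uniformly in $\nu$.

We may sum this against $\gamma_k$, since $\sum\gamma_k\sqrt k<\infty$, and we have $\sum\gamma_kg_k=1$. The case $\nu=\delta_0$ gives $S_d\sim\pi\epsilon_d$. Thus, as $d\to0$, uniformly in $\nu$,
$$\frac{E_k(p_d*\nu)}{S_d}=g_kB(\nu)+o(1),\qquad \frac{S(p_d*\nu)}{S_d}=B(\nu)+o(1),\qquad \frac{E_k(p_d*\nu)}{S_d}\le A'\sqrt k\,B(\nu), \tag{12}$$
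with $A'$ independent of $k$.

Take $\nu=\sum_j\ell_j\hat\mu^{*(j-1)}$, for which $B(\nu)=\ell(y)$. The first relation in (10) follows, and the second then follows from (1) and (4). Finally, $1-(1-e)^{K-1}\le(Ke)^{3/4}$ for $e\in[0,1]$, so
$$B(\hat\mu')\le\big(A'KS_d\,\ell(y)\big)^{3/4}\sum_kc_kk^{3/8}.$$
The sum is finite. If $\ell_2=0$ then $\ell(y)\le y^2$, and the bound is $O(y^{3/2})$ uniformly in $K$. ∎

After $n$ iterations, the check message $\hat x=\tanh h$ therefore has limiting moments $\langle\hat x^{2k}\rangle=e^{-g_kt_n}$, where
$$t_1=\tau,\qquad t_{n+1}=\tau\,\ell\big(b(t_n)\big). \tag{13}$$
By (11), $\hat x^2$ converges in law to $\prod_i z_i^2/(1+z_i^2)$, where the $z_i$ form a Poisson process of rate $2t_n/\pi$ on $(0,\infty)$.

For regular codes, the positive fixed points of (13) solve $F_C(t)=\tau$, where $F_C(t)=t/b(t)^{C-1}$. There are at most two.

**Lemma.** *For $C\ge3$, the function $F_C$ decreases strictly from $\infty$ to a positive minimum and then increases strictly to $\infty$.*

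*Proof.* The limits follow from the remarks after (9). The derivative has the sign of $D=b-(C-1)tb'$, and termwise integration gives
$$\frac{D(t)}{t^3}=\int_0^\infty e^{-tv}U(v)\,dv,\qquad U(0)=0,\qquad U'(v)=v\sum_{g_k>v}c_k-(C-2)\sum_{g_k\le v}c_kg_k .$$
On $[0,1)$ we have $U'(v)=v$. For $g_k\le v<g_{k+1}$, the first term of $U'$ is at most $g_{k+1}a_k=(2k+1)a_k^2$. This sequence decreases from $3/4$.

For $C\ge4$ it follows that $U'\le-1/4$ on $[1,\infty)$. For $C=3$ we have $U'\ge-1/8$ on $[1,15/8)$, so $U$ stays positive there, and $U'\le 3/4-103/128<0$ afterwards. In both cases $U$ changes sign once, from positive to negative, at some $v_0$. Then $e^{tv_0}D(t)/t^3$ is strictly increasing, so $D$ has at most one zero. ∎

We turn first to the thermodynamic transition of regular codes. Let $s=\lim H(X|Y)/M$ be the entropy per bit of the codeword given the channel output, averaged over the ensemble, and let $d_c=\inf\{d:s>0\}$.

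For the channels (6) and (7), $s$ is the magnetization enumerator $\mathcal M(m_0)$ at $m_0=\langle h\rangle_p$. To see this, count the codewords $\mathbf n$ whose magnetization $m(\mathbf n)=M^{-1}\sum_i n_ih_i$ is within $\delta$ of $m_0$, replacing an empty count by $1$. The posterior weight of $\mathbf n$ is $e^{M[m(\mathbf n)-m(\mathbf 1)]}/Z$, with $\langle\ln Z\rangle=H(X|Y)$. By the law of large numbers and Bayes' rule, both the transmitted word and a posterior sample lie in the window with probability tending to one. With probability tending to one, the count is then between $\frac12Ze^{-2M\delta}$ and $Ze^{2M\delta}$. Since $M^{-1}\ln Z$ is uniformly integrable, the mean exponent of the count tends to $s$ as $M\to\infty$ and then $\delta\to0$.

The replica symmetric functional for $s$ is
$$\Phi(\mu)=S(p*\hat\mu^{*C})-\frac CK\sum_k\gamma_k\Big[1-(1-e_k)^K-Ke_k(1-e_k)^{K-1}\Big],\qquad e_k=E_k(\mu), \tag{14}$$
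where $\hat\mu$ is obtained from $\mu$ by the second equation in (4). This is Eq. (14) of [7], expanded by (1). We use two published facts, valid for even $K$ and every symmetric channel.

(a) The limit $s$ exists, and $s\ge\sup_\mu\Phi(\mu)$. See [5] and [7, Theorem 2 and Eq. (19)].

(b) If $\Phi$ is bounded above by a negative constant on the set of laws from which (4) does not converge to $\delta_\infty$, then $s=0$. Under this energy gap condition, density evolution succeeds on sufficiently widely coupled chains [6, Theorem 44]. The entropy per bit of a long coupled chain tends to that of the uncoupled ensemble [7, Theorem 2 and Sec. III-B].

Define
$$G(t)=\int_0^tv\,b'(v)\,dv=\sum_k\gamma_k\big[1-(1+g_kt)e^{-g_kt}\big],\qquad \varphi_\tau(t)=\tau b(t)^C-CG(t). \tag{15}$$

**Theorem 2.** *Fix $C\ge3$ and let $K\to\infty$ through even values. If $KS_d\to\tau\in(0,\infty)$, then $Ks\to\max_{t\ge0}\varphi_\tau(t)$. Moreover,*
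$$KS_{d_c}\to\tau_c=\inf_{t>0}\frac{CG(t)}{b(t)^C}. \tag{16}$$

*Proof.* Note that $\varphi_\tau'=Cb'\,(\tau b^{C-1}-t)$, so the maximum lies in $[0,\tau]$. Also $0<\min F_C\le\tau_c\le C\ln2$. Inserting (12) in (14) gives, uniformly in $\nu$,
$$K\Phi(p_d*\nu)=\varphi_\tau\big(\tau B(\nu)\big)+o(1). \tag{17}$$
Since $B(\nu)$ takes every value in $[0,1]$, fact (a) yields $\liminf Ks\ge\max\varphi_\tau$. This is positive for $\tau>\tau_c$.

Next let $\tau<\tau_c$. The symmetric laws form a compact set on which $\Phi$ is continuous. By (2), the derivative of $\Phi$ at $\mu$ in the direction of its update $\mu'$ is
$$C(K-1)\sum_k\gamma_k(1-e_k)^{K-2}\big(E_k(\mu')-e_k\big)^2 .$$
A maximizer is thus either $\delta_0$ or a fixed point. For the former, $K\Phi(\delta_0)\to\tau-C\ln2<0$. By Theorem 1, every fixed point other than $\delta_\infty$ has the form $p_d*\nu$ with $B(\nu)\ge y_0^{C-1}$. By (17), all of these have $\Phi<0$ for large $K$.

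Hence $\delta_\infty$, where $\Phi=0$, is the only maximizer. The laws not attracted to it lie in the compact set $\{\mu:B(\hat\mu)\ge y_0\}$, so (b) gives $s=0$ for large $K$. This proves (16), and the entropy formula for $\tau<\tau_c$.

For $\tau\ge\tau_c$ we use the area argument of [13]. Reveal each bit to the receiver with probability $1-\theta$. The resulting family $\theta p_d+(1-\theta)\delta_\infty$ is flat, with $\tau$ replaced by $\theta\tau$. If $\theta_0\tau<\tau_c$, its entropy at $\theta=\theta_0$ vanishes for large $K$.

By the chain rule, the $\theta$-derivative of $H(X|Y)$ is the sum over bits of the conditional entropy of that bit when it is not revealed. Keeping only the observations within $n$ iterations of the bit can only increase this entropy. Since the graph is locally a tree,
$$s\le\int_{\theta_0}^1S\big(p_d*\hat\mu_{n,\theta}^{*C}\big)\,d\theta ,$$
where $\hat\mu_{n,\theta}$ is the $n$th iterate for the modified channel. Multiply by $K$, and let $K\to\infty$, then $n\to\infty$, then $\theta_0\tau\uparrow\tau_c$. By (12), (13) and bounded convergence,
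$$\limsup Ks\le\int_{\tau_c}^{\tau}b\big(t_*(u)\big)^C\,du,$$
where $t_*(u)$ is the largest solution of $t=ub(t)^{C-1}$.

For $u>\tau_c$ the maximum of $\varphi_u$ is positive, and by the Lemma it is attained only at $t_*(u)$. The convex function $u\mapsto\max\varphi_u$ therefore has derivative $b(t_*(u))^C$ there. It vanishes at $\tau_c$, so the last integral equals $\max\varphi_\tau$. ∎

The dynamical transition needs neither even $K$ nor equal columns.

**Theorem 3.** *For every fixed $\ell$, as $K\to\infty$,*
$$KS_{d_d}\to\tau_d=\inf_{t>0}\frac{t}{\ell(b(t))}. \tag{18}$$
*The limit is positive if and only if $\ell_2=0$.*

*Proof.* The last assertion follows from the behavior of $b$ at $0$.

Let $KS_d\to\tau$ with $0<\tau<\tau_d$. For $y\in(0,1]$ and $t=\tau\ell(y)$ we have $\tau\ell(b(t))<t$, and hence $b(t)<y$. The difference is bounded away from zero on $[y_0,1]$. By Theorem 1, for large $K$, the sequence $B(\hat\mu_n)$ drops by a fixed amount at each step until it is at most $y_0$. From then on it at least halves at each step, so decoding succeeds.

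For the converse we prove a statement in which $\ell$ may vary:

(∗) *Let $d\to0$ and $K\to\infty$, and suppose that the coefficients of $KS_d\,\ell$ converge to those of a power series $Q$. If $Q(b(t))>t$ for some $t>0$, then decoding eventually fails.*

Choose $y<b(t)$ and a truncation $Q_N$ of $Q$ with $Q_N(y)>t$. Choose $k_0$ with $\sum_{k\le k_0}c_k(1-e^{-g_kt})>y$. Apply (12) to the finitely many column weights in $Q_N$, and discard the others. Eventually, $B(\hat\mu)\ge y$ implies $(K-1)E_k(\mu')\ge g_kt$ for all $k\le k_0$, and hence $B(\hat\mu')>y$. The iteration never passes $y$, which proves (∗).

For $\tau>\tau_d$, apply (∗) with $Q=\tau\ell$. ∎

For regular codes, Shannon's limit corresponds to $\tau_S=C\ln2$. Since $S_d\sim\pi\epsilon_d$, Eqs. (6) and (7) convert each of the three constants into a noise level. For $C\ge3$ and $i=d,c,S$, with $K$ even when $i=c$,
$$\frac1{\sigma_i^2}=2\ln\frac K{\tau_i}-\ln\ln K+\ln\frac\pi4+o(1),\qquad \frac1{\lambda_i}=\ln\frac{\pi K}{2\tau_i}+o(1). \tag{19}$$
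Table I lists the constants and the limiting efficiency $\eta_d$ at the dynamical transition.

| $C$ | $\tau_d$ | $\tau_c$ | $\tau_S$ | $\eta_d$, flat channels | $\eta_d$, erasure channel |
|---|---|---|---|---|---|
| 3 | 1.55 | 1.65 | 2.08 | 0.745 | 0.818 |
| 4 | 2.20 | 2.57 | 2.77 | 0.795 | 0.772 |
| 5 | 2.64 | 3.36 | 3.47 | 0.761 | 0.702 |
| 6 | 2.96 | 4.10 | 4.16 | 0.711 | 0.637 |

*Table I. Numerical values of (16) and (18), rounded and not used in the proofs. The last column is the limit of [10], in which $b(t)$ is replaced by $1-e^{-t}$.*

To compare all connectivities at once we need a bound that is uniform in $C$. We use the moment bound of Burshtein and Miller [9], in the following form. If (4) succeeds, then
$$(K-1)E_1(p)\,\ell(y)\le-\ln(1-y)\qquad(0<y<1). \tag{20}$$
Indeed, convexity of $1/x$ gives
$$\tfrac12\big[\operatorname{sech}(h+u)+\operatorname{sech}(h-u)\big]\ge\operatorname{sech}h\,\operatorname{sech}u .$$
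Integrating against $\tilde\nu(dh)\,\tilde\nu'(du)$ yields $E_1(\nu*\nu')\ge E_1(\nu)E_1(\nu')$. If (20) failed at some $y$, then $E_1(\hat\mu)\ge y$ would imply $E_1(\hat\mu')\ge1-e^{-(K-1)E_1(p)\ell(y)}\ge y$, and decoding would fail.

**Theorem 4.** *There is $R_0<1$, depending on the channel family, such that every regular ensemble with $C\ge2$ and $R>R_0$ satisfies*
$$\eta_d>0.78\quad\text{if }C=4,\qquad\qquad \eta_d<0.775\quad\text{if }C\ne4 .$$
*In particular, a $(K,4)$ ensemble of rate above $R_0$ has strictly larger $d_d$ than every other regular ensemble of the same rate with $C\ge2$.*

*Proof.* For $C\ge8$, take $y=1-1/(3C)$ in (20). Success implies
$$\frac{(K-1)E_1(p_d)}{C}\le\frac{\ln3C}{C\,(1-1/(3C))^{C-1}}<0.536 .$$
The last inequality is checked directly for $C=8$, and follows from $(1-1/(3C))^{C-1}\ge e^{-1/3}$ for $C\ge9$. As $K/C\to\infty$, this forces $d\to0$ uniformly in $C$. Then $E_1(p_d)/S_d\to1$ by (12), and $0.536/\ln2<0.775$.

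For the finitely many remaining $C$, Theorem 3 gives $\eta_d\to\tau_d/(C\ln2)$. The limit is zero for $C=2$. To estimate the others, put $b_N(t)=1-\sum_{k\le N}c_ke^{-g_kt}$. This function is concave, and
$$b_N(t)-a_Ne^{-g_{N+1}t}\le b(t)\le b_N(t). \tag{21}$$
Taking $N=20$ gives $b(0.6)>0.6165$, and $N=12$ gives $b(1.5)>0.868$. Therefore $F_3(0.6)/3<0.53$, and $F_C(1.5)/C<0.53$ for $C=5,6,7$.

For $C=4$, Eq. (21) with $N=12$ gives
$$b(0.9)<0.7392,\qquad b(1.1)>0.7915,\qquad b(1.3)<0.8356 .$$
Thus $F_4(1.1)<2.22<\min\{F_4(0.9),F_4(1.3)\}$, and by the Lemma the minimum lies in $[0.9,1.3]$. The tangent to $b_{12}$ at $1.1$ gives $b(t)\le0.5317+0.2381\,t$. The concave function $t-2.167\,(0.5317+0.2381\,t)^3$ is positive at both ends of this interval. Hence $\tau_d>2.167$, and $2.167/(4\ln2)>0.78$. ∎

The same bound lets us optimize over unequal columns. Let $\eta_*(d)$ be the supremum of the efficiency (5) over all row weights $K$ and all $\ell$ for which (4) succeeds at noise $d$. Neither $K$ nor the column weights are bounded above. It follows from [12, Theorem 2] that $\eta_*(d)<1$ for each Gaussian or Laplace channel. We now determine its low-noise limit.

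**Theorem 5.** *As $d\to0$, $\eta_*(d)$ converges to*
$$\eta_*=\frac1{\ln2}\,\sup\Big\{\int_0^1Q\ :\ Q(y)=\sum_{j\ge1}q_jy^j,\ \ q_j\ge0,\ \ Q(b(t))\le t\ \text{ for all }t>0\Big\}, \tag{22}$$
*and $\eta_*<0.99$.*

*Proof.* An admissible $Q$ has $q_1=0$, because $b(t)/t\to\infty$. Its truncations are admissible, so the supremum may be taken over nonzero polynomials. For such a polynomial, $\ell=Q/Q(1)$ has $\tau_d\ge Q(1)$. Fix $\theta\in(0,1)$ and take $K=\lfloor\theta Q(1)/S_d\rfloor$. By Theorem 3, decoding succeeds for small $d$, with efficiency tending to $\theta\int_0^1Q/\ln2$. Thus $\liminf\eta_*(d)\ge\eta_*>0$.

Conversely, take $d\to0$ and successful ensembles whose efficiencies tend to $\limsup\eta_*(d)$. Since $\int_0^1\ell\le1/2$, Eq. (5) forces $K\to\infty$. By (20) and (12), the polynomials $Q_d=KS_d\,\ell$ satisfy $Q_d(y)\le-2\ln(1-y)$ on $[0,1)$ for small $d$.

Each coefficient is therefore bounded, and along a subsequence the coefficients converge to those of a power series $Q$. The same bound at a point $y'\in(y,1)$ controls the tails at $y$ geometrically, so $Q_d\to Q$ on $[0,1)$. Dominated convergence gives $\int_0^1Q_d\to\int_0^1Q$, and (∗) shows that $Q$ is admissible. Hence $\limsup\eta_*(d)\le\eta_*$.

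It remains to bound (22). For admissible $Q$, the ratio $Q(y)/y^2$ is nondecreasing, so $\int_0^{b(t)}Q\le tb(t)/3$. Also $\int_{b(t)}^1Q\le\int_t^\infty vb'(v)\,dv=\ln2-G(t)$. Adding these,
$$\eta_*\ln2\le\frac t3+\frac{2t}3\big(1-b(t)\big)+\sum_k\gamma_ke^{-g_kt}.$$
At $t=0.6$ we have $1-b(t)<0.3835$, as above. The last sum is below $0.3326$: take twenty terms and bound the rest by $a_{20}e^{-g_{21}t}/g_{21}$. The right side is therefore below $0.686$, which is less than $0.99\ln2$. ∎

In summary, the Gaussian and Laplace channels share one solvable high-rate limit, governed by the function $b(t)$. It determines both critical noise levels and the number of equally plausible solutions, with even $K$ required for the thermodynamic statements. It selects column weight four among regular codes. It also shows that, at low noise, belief propagation with constant row weight needs over one percent more redundancy than Shannon's bound, for every choice of column weights of at least two.

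The restriction to even $K$ enters only through facts (a) and (b). We have not estimated the speed of convergence, so $R_0$ is not explicit, and we have not treated the enumerator away from $m_0$.
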